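# Collisions of covariate curves determine the detection boundary of significance tests in the concurrent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax detection boundary for conditional mean independence in the general concurrent model is obtained for every distribution of the covariate curves and every synchronous design. The regression function may be Hölder continuous or merely continuous. Up to constants, the boundary is the threshold of a birthday problem for curves, and a second-order U-statistic with finite-sample level attains it. Uniformly consistent testing without smoothness is possible exactly when independent covariate curves can meet in every set of positive mass. For scalar covariates whose curves cross, a test without tuning parameters detects all continuous alternatives at the rate $n^{-1/2}$, uniformly. For $p$ covariates of roughness $H$, the effective dimension is $(p-1/H)_+$, and the number of time instants that separates longitudinal from functional data is determined.

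## 1 Introduction

In a concurrent model, a response curve $Y$ depends on a covariate curve $X$, with values in $\mathbb R^p$, only through its present value:

$$Y(t)=m(t,X(t))+\varepsilon(t),\qquad \mathbb E[\varepsilon(t)\mid X]=0,\qquad t\in\mathcal D. \tag{1}$$

The data are $n$ independent copies of $(X,Y)$, recorded on a common set $\mathcal D$. A few instants give longitudinal data and a whole interval gives functional data. Write $\mu(t)=\mathbb E[Y(t)]$ and let $\tau$ be a probability measure on $\mathcal D$. The significance of the covariates is decided by testing

$$\begin{aligned}&H_0:\ m(t,X(t))=\mu(t)\ \text{ almost surely, for all }t\in\mathcal D,\\ &H_a:\ \int_{\mathcal D}\mathbb V[m(t,X(t))]\,\tau(dt)\ge\rho^2 .\end{aligned}\tag{2}$$

Wang et al. (2018) and Ghosal and Maity (2022) test $H_0$ in the linear model, and Kim et al. (2018) in the additive one. These procedures estimate the effects first. Freijeiro-González, Febrero-Bande and González-Manteiga (2022) avoid both estimation and tuning parameters by integrating over time the martingale difference divergence (MDD) of Shao and Zhang (2014). Their aim is to detect an effect whatever its form. They leave open the non-additive model and categorical covariates, and they point to the unknown inflection point between longitudinal and functional data. Their theory, like the recent MDD theory of Lee and Zhang (2026), does not say how large $\rho$ must be for every effect of that size to be detected.

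For ordinary regression, the answer depends on smoothness. The squared boundary is $n^{-4s/(4s+p)}$ for functions of smoothness $s$ (Guerre and Lavergne, 2002; Ingster and Suslina, 2003), and without smoothness no test is uniformly consistent. Discrete covariates are the exception. Lee and Barber (2021) show that distribution-free confidence intervals for a regression function can shrink exactly when the effective support size is $o(n^2)$, so that covariate values repeat. This is the closest earlier idea to ours. It gives nothing at any fixed instant when $X(t)$ has a density.

For curves, minimax transitions from sparse to dense sampling are known for estimating a mean function (Cai and Yuan, 2011; Yan et al., 2023) and for testing it (Mostafaiy and Dawood, 2026). These results require smoothness. They also use fixed or independent design points, so the geometry of a covariate path plays no role.

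In this paper we show that this geometry decides the problem. Two curves with continuous marginal distributions never agree at a fixed instant, but they may agree at random instants. At such a collision both responses have the same conditional mean, however irregular $m$ is. The results are as follows.

1. For every covariate law, the detection boundary is of the order of a collision index (Theorem 3.3). Neither additivity nor a covariate density is assumed.
2. Uniform consistency against all continuous alternatives is possible if and only if no set of positive mass is free of collisions (Corollary 3.4).
3. For crossing scalar curves, a test without tuning parameters reaches the parametric rate with no smoothness (Theorem 4.1).
4. For covariates of given roughness, the boundary is computed for every number of instants, which locates the inflection point for this problem (Theorem 4.2).

Several tools are borrowed. The statistic is a relative of that of Zheng (1996). Random signs on disjoint bumps are Ingster's device. Rare large errors are a standard source of lower bounds under a variance constraint (Devroye et al., 2016). Our duality resembles that between the modulus of Fuglede (1957) and measures on curves (Ambrosio et al., 2015), and the separate treatment of rows and pairs is familiar for U-statistics (Giné et al., 2000). That irregular paths can give parametric rates was found, for density estimation from one long path, by Castellana and Leadbetter (1986).

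Section 2 defines the collision index. Section 3 presents the tests and the main theorem. Section 4 evaluates the boundary in two scenarios, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Collision index

Let $\mathcal D\subset[0,1]$ be compact and let $P$ be any law on $\Omega=C(\mathcal D,\mathbb R^p)$. When $\mathcal D$ is finite, continuity is no restriction and the covariates may be categorical. Throughout, $X_1,X_2,\dots$ are independent with law $P$, $|\cdot|$ is the maximum norm, and $n\ge4$.

For $s\in[0,1]$ put

$$\omega(h)=\min(h^s,2)\ \text{ if }s>0,\qquad \omega(h)=2\,\mathbb I\{h>0\}\ \text{ if }s=0 .$$

Let $\mathcal M_s$ be the set of continuous $m:\mathcal D\times\mathbb R^p\to[-1,1]$ with $|m(t,x)-m(t,x')|\le\omega(|x-x'|)$. Only continuity is required in $t$, and $\mathcal M_0$ contains all continuous functions bounded by one.

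The model consists of all laws of continuous curves $(X,Y)$ such that $X\sim P$, (1) holds with $m\in\mathcal M_s$, and

$$\mathbb E[Y(t)^2\mid X]\le1,\qquad t\in\mathcal D. \tag{3}$$

Other constants are obtained by rescaling $X$ and $Y$. The errors may be heteroscedastic and arbitrarily dependent over time.

The effect is measured on a Borel region $B\subset\mathbb R^p$ by

$$\Delta^2=\int\{m(t,x)-\mu(t)\}^2\,d\nu,\qquad \nu(dt,dx)=\mathbb I_B(x)\,\mathbb P(X(t)\in dx)\,\tau(dt).$$

The choice $B=\mathbb R^p$ gives (2). Let $\Delta_*^2\le1$ be the supremum of $\Delta^2$ over $\mathcal M_s$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection boundary* $\rho_n^2$ is the infimum of the $r>0$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\beta$ whenever $\Delta^2\ge r$. The test may be randomized and may depend on $P$ and $s$.

Call $a$ a *profile* if $a\in\mathcal M_s$ and $a\ge0$. For two curves $\mathbf x,\mathbf x'$ define

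$$k_a(\mathbf x,\mathbf x',t)=\tfrac12\left\{a(t,\mathbf x(t))^2+a(t,\mathbf x'(t))^2-\omega(|\mathbf x(t)-\mathbf x'(t)|)^2\right\},\qquad M_a(\mathbf x,\mathbf x')=\max_{t\in\mathcal D}\,(k_a)_+ .$$

The function $k_a$ is bounded and upper semicontinuous, so the maximum is attained and $M_a$ is Borel, with values in $[0,1]$. For $s=0$, $M_a$ is the largest value of $a^2$ at a point where the curves meet, and it is zero if they do not meet.

Give the subjects independent uniform marks $U_i$ on $(0,1)$, independent of the curves, and put

$$\Pi_n(a)=\mathbb P\{\max(U_i,U_j)<M_a(X_i,X_j)\text{ for some }i<j\le n\}.$$

The **collision index** is

$$\mathcal K_n=\sup\Big\{\int a^2\,d\nu:\ a\text{ is a profile and }\Pi_n(a)\le\tfrac12\Big\}. \tag{4}$$

The marks appear because noise of variance one can conceal an effect of amplitude $a$ in all but a fraction $a^2$ of the subjects. The index is the largest effect for which the remaining subjects are likely to avoid one another.

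Constant profiles give a simple bound. Let $\kappa(h)=\mathbb P\{\min_t|X_1(t)-X_2(t)|\le h\}$. Taking $a^2\equiv\epsilon\le1$ and using a union bound,

$$n^2\epsilon^2\,\kappa\big((2\epsilon)^{1/(2s)}\big)\le1\quad\Longrightarrow\quad \mathcal K_n\ge\epsilon\,\nu(\mathcal D\times\mathbb R^p), \tag{5}$$

where the argument of $\kappa$ is read as $0$ when $s=0$.

## 3 Significance tests based on collisions

A *matching rule* assigns to each pair of curves, measurably and symmetrically, a finite measure $L(\mathbf x,\mathbf x';dt)$ on $\mathcal D$. It specifies the instants at which two responses are compared. Write $\ell(\mathbf x,\mathbf x')$ for its total mass and $\bar\ell(\mathbf x)=\mathbb E[\ell(\mathbf x,X_2)]$.

**Algorithm 3.1 (Collision test).**

1. Put $N=\lfloor n/2\rfloor$ and $D_i=(Y_i-Y_{N+i})/2$ for $i\le N$.
2. Compute
$$Z_{ij}=\int D_i(t)D_j(t)\,L(X_i,X_j;dt),\qquad T_L=\sum_{i<j\le N}Z_{ij}.$$
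3. Reject $H_0$ if $T_L>\{\alpha^{-1}\sum_{i<j\le N}\ell(X_i,X_j)^2\}^{1/2}$.

In the *wild bootstrap version*, step 3 rejects if $\mathbb P^*\{\sum_{i<j}e_ie_jZ_{ij}\ge T_L\}\le\alpha$, where $\mathbb P^*$ refers to independent uniform signs $e_i$. Neither version changes when $L$ is multiplied by a positive constant.

We say that $L$ has *cost at most $r$* if

$$(\mathbb E\ell^2)^{1/2}\le nr,\qquad \bar\ell\le nr\ \ P\text{-a.s.},\qquad \int a^2d\nu\le r+\mathbb E\!\int k_a\,dL\ \text{ for every profile }a. \tag{6}$$

Here $\ell$, $k_a$ and $L$ are evaluated at $(X_1,X_2)$.

**Proposition 3.2.** *Let $L$ be any matching rule.*

*(i) Algorithm 3.1 has level at most $\alpha$ for every $n$ and $P$. If $\varepsilon$ is independent of $X$, so does the wild bootstrap version, even without (3).*

*(ii) If $L$ has cost at most $r$, both versions have type II error at most $Cr/(\alpha\Delta^2)$, where $C$ is an absolute constant.*

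### 3.1 Detection boundary for an arbitrary covariate law

Up to constants, no test of any kind improves on the best collision test.

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $p,\alpha,\beta$, such that for all $n$, $s\in[0,1]$, $\mathcal D$, $\tau$, $B$ and $P$,*

$$\max\Big\{c\,\mathcal K_n-\frac Cn,\ \frac{c\,\Delta_*^2}{n}\Big\}\ \le\ \rho_n^2\ \le\ C\,\mathcal K_n .$$

*In particular, $\rho_n^2\asymp\mathcal K_n$ whenever the alternative is not empty, with a lower constant proportional to $\Delta_*^2$. For every $r>6\mathcal K_n$ there is a matching rule of cost at most $r$, so Algorithm 3.1 attains the upper bound.*

As a check, take one instant, $s=0$, $B=\mathbb R^p$, and a covariate uniform on $q\ge2$ categories. The rule $L=q\,\mathbb I\{x=x'\}$ and (5) give $\rho_n^2\asymp\min(1,\sqrt q/n)$. This is the scale found by Lee and Barber (2021).

### 3.2 Testing without smoothness

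Call a compact set $K\subset\mathcal D\times\mathbb R^p$ *collision-free* if, almost surely, there is no $t$ with $X_1(t)=X_2(t)$ and $(t,X_1(t))\in K$. Let $\nu_0$ be the supremum of $\nu(K)$ over such sets.

**Corollary 3.4.** *Let $s=0$. Then $\mathcal K_n\downarrow\nu_0$ and*

$$c\,\nu_0\le\lim_{n\to\infty}\rho_n^2\le C\,\nu_0 .$$

*Hence uniformly consistent testing against all continuous alternatives is possible if and only if every collision-free set has $\nu$-measure zero.*

## 4 Covariate scenarios

We consider two families of covariates.

* **Scenario A (crossing curves).** Here $p=1$, $\tau$ is Lebesgue measure on $\mathcal D=[0,1]$, $B$ is a compact interval of positive length, and $X(t)=\mu_X(t)+\xi+V(t)$. The trend $\mu_X$ is continuous. The intercept $\xi$ is independent of $V$ and has a bounded, continuous, positive density $f_\xi$. One of the following holds.
  * (A1) $V$ has $C^1$ paths and $V'(t)$ is nondegenerate for every $t\in[0,1]$.
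  * (A2) $V$ extends to a continuous process on $\mathbb R$ that either is stationary or has stationary increments and $V(0)=0$. Moreover, $V(t)-V(0)$ is nondegenerate for some $t$.

* **Scenario B (roughness $H\in(0,1]$).** Here $B=[0,1]^p$ and $X$ is continuous on $[0,1]$. The measure $\tau$ is uniform on $\mathcal D=\{1/\mathcal T,2/\mathcal T,\dots,1\}$, or on $[0,1]$ when $\mathcal T=\infty$. For a constant $C_0$ and all $t,t',h,\delta$:
  * (B1) $X(t)$ has a density $f_t\le C_0$, and $f_t\ge1/C_0$ on $B$.
  * (B2) $\mathbb P\{|X_1(t)-X_2(t)|\le h,\ |X_1(t')-X_2(t')|\le h\}\le C_0h^{2p}|t-t'|^{-Hp}$.
  * (B3) $\mathbb E\sup_{|t'-t|\le\delta}|X(t')-X(t)|^{2p}\le C_0\delta^{2Hp}$.

Scenario B includes independent Gaussian coordinates with covariance $\exp(-|t-t'|^{2H})$.

### 4.1 Results for scenario A (crossing curves)

For two curves and $u\in[0,1]$, let $t^+(u)$ be their first meeting time in $[u,1]$ and $t^-(u)$ their last meeting time in $[0,u]$. Define

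$$L^\circ=\frac12\int_0^1\big(\delta_{t^+(u)}+\delta_{t^-(u)}\big)\,du,$$

omitting any term that does not exist. If the curves meet at $t_1<\dots<t_q$, then $t_l$ has weight $(t_{l+1}-t_{l-1})/2$, with $t_0=0$ and $t_{q+1}=1$. Thus $Z_{ij}$ is a trapezoidal sum over the meeting times. The rule has no tuning parameter and uses no knowledge of $P$.

**Theorem 4.1.** *In Scenario A, the test based on $L^\circ$ has level at most $\alpha$. For every continuous $m$ in the model, its type II error is at most*

$$\frac{C(P,B)}{\alpha\,n\,\Delta^2}.$$

*Consequently $\rho_n^2\asymp1/n$ for every $s\in[0,1]$, including $s=0$.*

Lines $\xi+\xi't$ with independent Gaussian intercept and slope therefore allow root-$n$ detection of all continuous effects. Parallel lines $\xi+t$ allow no uniformly consistent test, by Corollary 3.4. The uniformity has no counterpart for the MDD coefficient. When $X(t)$ is integrable, that coefficient tends to zero along $m(t,x)=\sin(jx)$ by the Riemann–Lebesgue lemma, while $\Delta$ does not.

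Suppose now that $X$ has independent coordinate processes $X^{(j)}$, each as in Scenario A. Then $\mathbb E[Y(t)\mid X^{(j)}]$ is a continuous function of $(t,X^{(j)}(t))$, and Theorem 4.1 applies to each pair $(X^{(j)},Y)$. This gives root-$n$ tests of the partial hypotheses of Freijeiro-González et al. (2022). Bonferroni's correction gives one for their global additive hypothesis.

### 4.2 Results for scenario B (inflection point)

In this subsection we also allow $s>1$. Then $\mathcal M_s$ consists of the continuous $m$ with every $m(t,\cdot)$ in the unit ball of the Hölder space $C^s(\mathbb R^p)$.

**Theorem 4.2.** *Consider Scenario B and put $d=(p-1/H)_+$.*

*(i) Let $s>0$ and $Hp\ne1$. Uniformly in $n$ and $1\le\mathcal T\le\infty$,*

$$\rho_n^2\asymp\big(n\sqrt{\mathcal T}\big)^{-4s/(4s+p)}+n^{-4s/(4s+d)} .$$

*The same holds if the model is restricted to $|Y|\le1$.*

*(ii) Let $s=0$ and $\mathcal T=\infty$. Then $\rho_n^2\asymp1/n$ if $Hp<1$, and $\rho_n^2\asymp1$ if $Hp>1$.*

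*(iii) Let $0<s\le1$ and $\mathcal T=\infty$, and let $X$ be planar Brownian motion with a standard Gaussian starting point. Then $\rho_n^2\asymp\sqrt{\log n}/n$.*

The two terms in (i) balance at

$$\mathcal T^*=n^{2(p-d)/(4s+d)} .$$

Additional instants improve the order of the boundary below $\mathcal T^*$ and do not improve it above.

| Regime | Inflection point $\mathcal T^*$ | $\rho_n^2$ for $\mathcal T\ge\mathcal T^*$ |
|---|---|---|
| $Hp<1$ (curves can collide) | $n^{p/(2s)}$ | $n^{-1}$ |
| $Hp>1$ (curves do not collide) | $n^{2/\{H(4s+p)-1\}}$ | $n^{-4s/(4s+p-1/H)}$ |

When $Hp=1$, finer features of the paths matter. Smooth scalar curves give $1/n$ by Theorem 4.1, while planar Brownian motion costs a factor $\sqrt{\log n}$.

## 5 Discussion

The difficulty of significance testing in the concurrent model is governed by how often covariate curves meet or nearly meet. Marginal distributions do not determine it. Curves that collide behave like a discrete covariate with repeated values, so the aim of detecting effects of any form without tuning can be met uniformly and at the parametric rate.

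The results have three limitations. First, the optimal rule in Theorem 3.3 depends on $P$, although its level is valid for all $P$. We do not prove that one rule is optimal for every covariate law. Second, the lower bounds use errors that are centered given $X$ but not independent of $X$. The upper bounds cover independent errors, but we do not claim that they are sharp in that smaller model. Third, the design is synchronous. Asynchronous observation would require regularity in time and a different way of removing $\mu$, and it remains open.

## A Appendix

For a function $g(t,x)$ we write $g_i=g(t,X_i(t))$, and for a function $G$ on $\Omega$ we write $G_i=G(X_i)$.

Under a regular conditional law of $Y$ given $X$, conditions (1) and (3) hold for all $t$ simultaneously, outside one null set. Indeed, they hold on a countable dense set of instants, and they extend by Fatou's lemma and uniform integrability. They can therefore be used at instants chosen from the covariates.

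### A.1 Level and power (Proposition 3.2)

Put $g=(m-\mu)/2$. The pairs $(X_i,D_i)$, $i\le N$, are independent and identically distributed, with

$$\mathbb E[D_i(t)\mid X_i]=g_i,\qquad |\mathbb E[D_i(t)D_i(t')\mid X_i]|\le1 .$$

Hence $\mathbb E[Z_{ij}^2\mid X_1,\dots,X_N]\le\ell(X_i,X_j)^2$.

*Analysis under $H_0$.* Given $X_1,\dots,X_N$, the $D_i$ are independent and centered. The $Z_{ij}$ are then centered and uncorrelated, and Chebyshev's inequality gives the level. If $\varepsilon$ is independent of $X$, the $D_i$ are symmetric and independent of the covariates. The wild bootstrap is then a randomization test for the group of sign changes, so it has level at most $\alpha$.

*Analysis under the alternative.* We may assume $\Delta^2\ge8r$, since otherwise the bound is trivial. Put

$$A=\mathbb E\!\int g_1^2\,dL=\mathbb E\!\int g_2^2\,dL,\qquad \Gamma=\tfrac12\,\mathbb E\!\int\omega(|X_1(t)-X_2(t)|)^2\,dL .$$

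Both $0$ and $|g|$ are profiles. Applying (6) to them gives $\Gamma\le r$ and $A\ge\Delta^2/4-r\ge\Delta^2/8\ge r$. Since $|g_1-g_2|\le\omega/2$,

$$\theta:=\mathbb EZ_{12}=A-\tfrac12\,\mathbb E\!\int(g_1-g_2)^2dL\ge A-\Gamma/4\ge3A/4 .$$

The variable $\mathbb E[Z_{12}\mid X_1,D_1]$ is the integral of $D_1$ against the signed measure $\mathbb E[g_2\,L(dt)\mid X_1]$. Its second moment given $X_1$ is at most the squared total variation of that measure. By Cauchy–Schwarz, its second moment is therefore at most

$$\mathbb E\Big[\bar\ell(X_1)\,\mathbb E\Big(\int g_2^2\,dL\,\Big|\,X_1\Big)\Big]\le nrA .$$

Let $\bar T=T_L/\binom N2$. Hoeffding's variance formula, with $4n/N\le10$ and $n^2/\binom N2\le25$, gives $\mathbb V[\bar T]\le10rA+25r^2$. The threshold in step 3, divided by $\binom N2$, has second moment at most $25r^2/\alpha$. Comparing both quantities with $\theta/2$ bounds the type II error by

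$$\frac{4}{\theta^2}\Big(10rA+\frac{50r^2}{\alpha}\Big)\le\frac{Cr}{\alpha\Delta^2}.$$

By Chebyshev's inequality under $\mathbb P^*$, the bootstrap version rejects whenever $T_L>(\alpha^{-1}\sum Z_{ij}^2)^{1/2}$. This threshold satisfies the same second moment bound, so the same argument applies. ∎

### A.2 Upper bound in Theorem 3.3

Call a symmetric function $\ell\ge0$ on $\Omega^2$ *admissible* if $\mathbb E\ell^2\le1$ and $\bar\ell\le1$ almost surely.

**Lemma A.1.** *Let $M:\Omega^2\to[0,1]$ be symmetric and measurable, with $\mathbb E[\ell M]\le1/n$ for every admissible $\ell$. Then $M\le F+G_1+G_2$ for some nonnegative $F$ and $G$ with $\mathbb EF^2\le n^{-2}$ and $\mathbb EG\le1/(2n)$.*

*Proof.* Consider

$$\Phi(G)=\frac n2\,\mathbb E(M-G_1-G_2)_+^2+2\,\mathbb EG .$$

This functional is convex and continuous on $L^2(P)$, so it has a minimizer $G$ on the weakly compact set $\{0\le G\le1\}$. Truncation at one does not increase $\Phi$, so $G$ also minimizes it over $\{G\ge0\}$.

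Put $F=(M-G_1-G_2)_+$ and $\ell=nF$. The derivative of $\Phi$ in a direction $\psi$ is $2\,\mathbb E[\psi(1-\bar\ell)]$. The directions $\psi\ge0$ give $\bar\ell\le1$, and $\psi=\pm G$ give $\mathbb E[G\bar\ell]=\mathbb EG$. Since $M=F+G_1+G_2$ wherever $\ell>0$,

$$\frac{\|\ell\|_2^2}{n}+2\,\mathbb EG=\mathbb E[\ell M]\le\frac{\max(1,\|\ell\|_2)}{n}.$$

The inequality holds because $\ell/\max(1,\|\ell\|_2)$ is admissible. It forces $\|\ell\|_2\le1$, and both bounds follow. ∎

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal L$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal W$ be convex. If $J:\mathcal L\times\mathcal W\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal L}\sup_{\mathcal W}J=\sup_{\mathcal W}\min_{\mathcal L}J$.

For $R>0$, let $\mathcal L_R$ be the set of finite measures $\pi$ on $\Omega^2\times\mathcal D$ that are symmetric in the two curves and have $\Omega^2$-marginal $R\ell\,d(P\otimes P)$ for some admissible $\ell$. By disintegration, these are the measures $P\otimes P\otimes L$ given by matching rules that satisfy the first two bounds in (6) with $nr=R$.

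The set $\mathcal L_R$ is convex. It is bounded and tight, because $\pi(E\times\mathcal D)\le R\,(P\otimes P)(E)^{1/2}$ for every Borel set $E$. It is weakly closed, because its marginal constraints are equivalent to

$$\int\phi(\mathbf x,\mathbf x')\,d\pi\le R\|\phi\|_{L^2(P\otimes P)},\qquad \int\psi(\mathbf x)\,d\pi\le R\int\psi\,dP$$

for all nonnegative bounded continuous $\phi$ and $\psi$. By Prokhorov's theorem it is compact.

The set $\mathcal W=\{a^2:a\text{ a profile}\}$ is convex, by the triangle inequality in $\mathbb R^2$. The functional

$$J(\pi,a^2)=\int a^2d\nu-\int k_a\,d\pi$$

is affine in each argument. It is lower semicontinuous in $\pi$ because $k_a$ is bounded and upper semicontinuous.

Fix $r>0$, put $R=nr$, and suppose that no rule has cost at most $r$. Then $\min\sup J>r$. By the minimax theorem, there is a profile $a$ with $J(\pi,a^2)>r$ for all $\pi\in\mathcal L_R$. Taking $\pi=0$ gives $I:=\int a^2d\nu>r$.

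Let $t^*(\mathbf x,\mathbf x')$ be the smallest maximizer of $k_a$. It is symmetric. It is Borel because $\{t^*\le u\}=\{\max_{t\le u}k_a=\max_tk_a\}$. For an admissible $\ell$, the rule $R\ell\,\mathbb I\{M_a>0\}\delta_{t^*}$ defines a member of $\mathcal L_R$. Hence $R\,\mathbb E[\ell M_a]<I$.

For $0\le\vartheta\le1$ we have $M_{\sqrt\vartheta a}\le\vartheta M_a$. The profile $b=(r/I)^{1/2}a$ therefore satisfies

$$\int b^2d\nu=r,\qquad \mathbb E[\ell M_b]\le1/n\ \text{ for every admissible }\ell .$$

Lemma A.1 gives $M_{b/\sqrt6}\le\frac12\max(F,G_1,G_2)$. The event defining $\Pi_n(b/\sqrt6)$ then requires either $\max(U_i,U_j)<F(X_i,X_j)/2$ for some pair, or $U_i<G_i/2$ for some subject. Thus

$$\Pi_n(b/\sqrt6)\le\frac{n^2}{8}\,\mathbb EF^2+\frac n2\,\mathbb EG\le\frac38,$$

and so $\mathcal K_n\ge r/6$.

Consequently a rule of cost at most $r$ exists for every $r>6\mathcal K_n$. Proposition 3.2 gives $\rho_n^2\le C\mathcal K_n$. ∎

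### A.3 Lower bounds in Theorem 3.3

Put $\eta=1-\alpha-\beta$.

#### A.3.1 The parametric bound

Fix $m_0\in\mathcal M_s$ and let $Y(t)=\sigma\,m_0(t,X(t))$, where $\sigma$ is a sign of mean $\epsilon$, independent of $X$. The regression function is $\epsilon m_0$, and $\epsilon=0$ gives a null law. For $\epsilon^2=\eta^2/n$, the total variation distance between the two sample laws is at most $\frac12\{(1+\epsilon^2)^n-1\}^{1/2}<\eta$. Hence $\rho_n^2\ge\eta^2\Delta_*^2/n$.

#### A.3.2 The collision bound

Fix a profile $a$ with $\Pi_n(a)\le1/2$ and put $I=\int a^2d\nu$. Let

$$q=\lceil8/\eta\rceil,\qquad \gamma=\min\{1/(26p),\,1/(5q)\}.$$

*Step 1: thinning.* We claim that

$$\mathbb P\{\max(U_i,U_j)<q^{-2}M_a(X_i,X_j)\text{ for some }i<j\le n\}\le2/q\le\eta/4. \tag{7}$$

Only subjects with $U_i<q^{-2}$ matter. Their number $N'$ is binomial with mean $n/q^2$, and their rescaled marks are uniform. The probability in (7) therefore equals $\mathbb E\,\Pi_{N'}(a)$, where $\Pi_0=\Pi_1=0$.

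Let $n'=\lfloor n/q\rfloor$. Markov's inequality gives $\mathbb P(N'>n')\le1/q$. Considering $q$ disjoint groups of size $n'$ gives $(1-\Pi_{n'}(a))^q\ge1/2$, so $\Pi_{n'}(a)\le1/q$. This proves (7).

*Step 2: regression functions.* Fix $\delta>0$ and shifts $v,u_0,\dots,u_p\in[0,1)$. A *level* is a number $\lambda=2^{v-j}$, $j\in\mathbb Z$. Put $h_\lambda=\lambda^{1/s}$ if $s>0$, and $h_\lambda=\delta$ if $s=0$. A level $\lambda$ and a vector $z\in\mathbb Z^{p+1}$ define a *cell* $Q$, consisting of the points $(t,x)$ with

$$\lambda<a(t,x)<2\lambda,\qquad 0<t/\delta-u_0-z_0<1,\qquad 0<x_l/h_\lambda-u_l-z_l<1\quad(1\le l\le p).$$

The cells are disjoint. With $\phi(y)=\sin(\pi y)\,\mathbb I\{0<y<1\}$, define

$$\psi_Q=a\,\phi\big(\log_2(a/\lambda)\big)\,\phi(t/\delta-u_0-z_0)\prod_{l=1}^p\phi(x_l/h_\lambda-u_l-z_l).$$

This function is continuous, vanishes outside $Q$, and satisfies $0\le\psi_Q\le\min(a,2\lambda)$. The average of $\sum_Q\psi_Q^2$ over the shifts is $2^{-p-2}a^2$. For each $\delta$ we can therefore fix the shifts so that

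$$\sum_Q\int\psi_Q^2\,d\nu\ge2^{-p-2}I. \tag{8}$$

For signs $e=(e_Q)$ put $m_e=\gamma\sum_Qe_Q\psi_Q$. It is continuous, since the sum is locally finite where $a>0$ and $|m_e|\le\gamma a$.

The map $y\mapsto y\,\phi(\log_2(y/\lambda))$ has Lipschitz constant at most $6$. For $s>0$ this gives

$$|\psi_Q(t,x)-\psi_Q(t,x')|\le6|x-x'|^s+2\lambda\min\{1,\pi p|x-x'|/h_\lambda\}\le13p\,|x-x'|^s .$$

At most two cells contribute to $m_e(t,x)-m_e(t,x')$, so $m_e\in\mathcal M_s$. For $s=0$ there is no modulus to check.

*Step 3: responses.* Let $\zeta(u,w)=2(w-u)_+/w^2$, with $\zeta(u,0)=0$. For $u>0$ it is continuous in $w$. For $U$ uniform and $0<w\le1$,

$$\mathbb E\zeta(U,w)=1,\qquad \mathbb E\zeta(U,w)^2=\frac4{3w}.$$

Put $w=2\gamma^2a^2$ and

$$Y_i(t)=m_e(t,X_i(t))\,\zeta\big(U_i,w(t,X_i(t))\big).$$

These curves are continuous, have regression function $m_e$, and satisfy (3). Call the law of one subject $\mathbb P_e$.

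Now let the $e_Q$ be independent uniform signs. The average $\mathbb P_0=\mathbb E_e\mathbb P_e$ belongs to the model and has regression function zero. We compare $\mathbb P_0^n$, under which each subject has its own signs, with $\mathbb E_e\mathbb P_e^n$, under which the signs are shared.

*Step 4: the two sample laws are close.* Given $(X_i,U_i)$, the curve $Y_i$ depends only on the signs of the cells in

$$\mathcal S_i=\{Q:\ (t,X_i(t))\in Q\text{ and }U_i<w(t,X_i(t))\text{ for some }t\}.$$

If these sets are disjoint, shared and private signs give the same conditional law. The total variation distance is therefore at most $\mathbb P(E_\delta)$, where $E_\delta$ is the event that two of the sets intersect.

Let $\delta\to0$ along a sequence, and consider an outcome lying in infinitely many $E_\delta$. Along a subsequence, a fixed pair $i,j$ shares a cell of level $\lambda_\delta\le1$, visited at instants at most $\delta$ apart, and $\max(U_i,U_j)<8\gamma^2\lambda_\delta^2$. Pass to a further subsequence along which both instants tend to some $t$ and $\lambda_\delta\to\lambda$. The marks are positive, so $\lambda>0$. By continuity,

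$$a(t,X_i(t))\ge\lambda,\qquad a(t,X_j(t))\ge\lambda,\qquad \omega(|X_i(t)-X_j(t)|)\le\lambda .$$

For $s=0$, the last inequality holds because $X_i(t)=X_j(t)$. Thus $M_a(X_i,X_j)\ge\lambda^2/2$, and

$$\max(U_i,U_j)\le16\gamma^2M_a(X_i,X_j)<q^{-2}M_a(X_i,X_j).$$

By (7) and the reverse Fatou lemma, $\mathbb P(E_\delta)\le\eta/3$ for all small $\delta$ in the sequence.

*Step 5: separation.* Let $\mu_e(t)=\mathbb E\,m_e(t,X(t))$. We show that, for small $\delta$,

$$\mathbb E_e\int\mu_e^2\,d\tau=\gamma^2\int\sum_Q\{\mathbb E\psi_Q(t,X(t))\}^2\,\tau(dt)\le\frac{32\gamma^2}{n}. \tag{9}$$

We use the following consequence of Chebyshev's inequality: a binomial variable of mean at least $4$ is at least $2$ with probability greater than $1/2$.

Let $s>0$, fix $t$, and let $p_Q=\mathbb P\{(t,X(t))\in Q\}$ for a cell of level $\lambda$. Two subjects that lie in $Q$ at time $t$ and have marks below $\lambda^2/2$ produce the event defining $\Pi_n(a)$. Hence $\lambda^2p_Q\le8/n$. The term of $Q$ in (9) is then at most $4\lambda^2p_Q^2\le32p_Q/n$, and $\sum_Qp_Q\le1$.

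Let $s=0$. The sum in (9) is at most $\mathbb E[a_1a_2\,\mathbb I\{|X_1(t)-X_2(t)|\le\delta\}]$. As $\delta\to0$, this decreases to $\sum_xa(t,x)^2\,\mathbb P(X(t)=x)^2$, a sum over atoms. The binomial argument gives $a(t,x)^2\,\mathbb P(X(t)=x)\le4/n$, so the limit is at most $4/n$. Dominated convergence yields (9).

Fix $\delta$ so that Step 4 and (9) both hold. By Markov's inequality, $\int\mu_e^2d\tau\le96\gamma^2/(\eta n)$ with probability at least $1-\eta/3$ over $e$. Suppose that $I\ge C_1/n$, where $C_1=96\cdot2^{p+4}/\eta$. For such $e$, (8) and the triangle inequality give

$$\Delta^2(m_e)\ge\gamma^22^{-p-4}I .$$

A test of level $\alpha$ with power $1-\beta$ at this separation would satisfy $1-\beta-\eta/3\le\alpha+\eta/3$, which is false. Hence $\rho_n^2\ge\gamma^22^{-p-4}I$ whenever $I\ge C_1/n$. Taking the supremum over $a$ gives $\rho_n^2\ge c\mathcal K_n-C/n$.

More precisely, $\rho_n^2\ge c\mathcal K_n$ if $\mathcal K_n>C_1/n$. Otherwise A.3.1 gives $\rho_n^2\ge\eta^2\Delta_*^2\mathcal K_n/C_1$. This completes the proof of Theorem 3.3. ∎

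### A.4 Collision criterion (Corollary 3.4)

Both $\mathcal K_n$ and $\rho_n^2$ are nonincreasing in $n$. Let $\mathcal K_\infty=\lim\mathcal K_n$.

Let $K$ be collision-free and put $a^{(j)}=(1-j\,\mathrm{dist}(\cdot,K))_+$. The meeting points of two curves form a compact set, almost surely disjoint from $K$. Thus $M_{a^{(j)}}(X_1,X_2)=0$ for all large $j$, and $\Pi_n(a^{(j)})\to0$. This gives $\mathcal K_n\ge\nu(K)$, so $\mathcal K_\infty\ge\nu_0$.

Conversely, choose profiles $a^{(j)}$ with $\Pi_{2^{j+1}}(a^{(j)})\le1/2$ and $\int(a^{(j)})^2d\nu\to\mathcal K_\infty$. Considering $2^j$ disjoint pairs gives $(1-\mathbb EM_{a^{(j)}}^2)^{2^j}\ge1/2$, so $\mathbb EM_{a^{(j)}}^2\le2^{-j}$.

For $\epsilon>0$ let $A_j=\{(a^{(j)})^2>\epsilon\}$. Two curves meet in $A_j$ with probability at most $2^{-j}\epsilon^{-2}$. By the Borel–Cantelli lemma, they almost surely do not meet in $A=\limsup A_j$. Moreover, $\nu(A)\ge\limsup\nu(A_j)\ge\mathcal K_\infty-\epsilon$. Every compact subset of $A$ is collision-free, so inner regularity gives $\nu_0\ge\mathcal K_\infty-\epsilon$.

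Thus $\mathcal K_\infty=\nu_0$, and Theorem 3.3 gives the rest. ∎

### A.5 Scenario A (Theorem 4.1)

It suffices to find $c_0>0$ such that, for every Borel $\psi\ge0$,

$$\mathbb E\int\psi(t,X_1(t))\,L^\circ(dt)\ge c_0\int\psi\,d\nu. \tag{10}$$

Indeed, $L^\circ$ has mass at most one and is carried by the meeting times, where $k_a=a^2$. So (10) shows that $L^\circ/c_0$ has cost at most $1/(c_0n)$. Proposition 3.2 then gives the power bound, and A.3.1 gives the matching lower bound.

Put $W=V_2-V_1$. The curves meet at $t$ exactly when $W(t)=y$, where $y=\xi_1-\xi_2$. For $t\ge u$, let $\Lambda_u(t)$ be the length of the interval $W([u,t])$. The values of $y$ for which $t^+(u)\le t$ form exactly that interval. Hence the map $y\mapsto t^+(u)$ carries Lebesgue measure to the Stieltjes measure $\Lambda_u(dt)$.

Given $V_1,V_2$, the pair $(\xi_1,y)$ has density $f_\xi(\xi_1)f_\xi(\xi_1-y)$. For fixed $y$, substitute $x=\mu_X(t)+\xi_1+V_1(t)$ at $t=t^+(u)$. This gives

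$$\mathbb E\big[\psi(t^+(u),X_1(t^+(u)))\big]=\mathbb E\int_u^1\!\!\int\psi(t,x)\,\Psi(t,x)\,dx\,\Lambda_u(dt), \tag{11}$$

where $\Psi(t,x)=\prod_{i=1,2}f_\xi(x-\mu_X(t)-V_i(t))$. The variable on the left is zero if $t^+(u)$ does not exist. The same formula holds backwards in time for $t^-(u)$.

The measure $\nu$ has a bounded density. It is therefore enough to bound the left side of (10) below by a positive multiple of $\int_0^1\int_B\psi\,dx\,dt$.

*Case (A1).* Let $\mathrm{len}(t)$ be the length of the component of $\{W'\ne0\}$ containing $t$, with $\mathrm{len}(t)=0$ if $W'(t)=0$. When $u<t$ lie in the same component, $\Lambda_u(dt)=|W'(t)|\,dt$. Integrating (11) and its backward version over $u$ bounds the left side of (10) below by

$$\frac12\iint\psi(t,x)\,\mathbb E\big[\Psi(t,x)\,|W'(t)|\,\mathrm{len}(t)\big]\,dx\,dt .$$

The expectation is positive everywhere, because $\mathbb P(W'(t)\ne0)>0$. It is lower semicontinuous in $(t,x)$ by Fatou's lemma. It is therefore bounded away from zero on $[0,1]\times B$.

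*Case (A2).* Put $O_i(t)=|V_i(t)|$ if $V$ is stationary, and $O_i(t)=\sup_{|v|\le1}|V_i(t+v)-V_i(t)|$ otherwise. In both cases $|V_i(t)|\le O_i(t)$ on $[0,1]$. For $K>0$ let $\chi(t)=\mathbb I\{\max_iO_i(t)\le K\}$. Then $\Psi(t,x)\ge c_K\chi(t)$ on $[0,1]\times B$, for some $c_K>0$.

By stationarity, the measure $\mathbb E[\chi(t)\Lambda_u(dt)]$ is the translate by $u$ of $\sigma(dv)=\mathbb E[\chi(v)\Lambda_0(dv)]$. Integrating it over $u\in[0,1]$ gives $\sigma([0,t])\,dt$ on $[0,1]$.

As $K\to\infty$, $\sigma([0,1/2])$ increases to $\mathbb E\Lambda_0(1/2)$. This limit is positive. Otherwise $W$ would be constant on $[0,1/2]$, hence on $\mathbb R$, and every increment of $V$ would be degenerate. For large $K$, the forward terms thus give the required bound for $t\ge1/2$. The backward terms give it for $t\le1/2$. ∎

### A.6 Scenario B (Theorem 4.2)

Constants now depend on $p,s,H,C_0,\alpha,\beta$, and $0<h\le1$. By (B1), $\nu(\mathcal D\times\mathbb R^p)$ and $\Delta_*$ are bounded away from zero. In particular, A.3.1 gives $\rho_n^2\ge c/n$ for every $s$, using bounded responses.

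#### A.6.1 Two estimates

Define the rule

$$L_h(dt)=C_0h^{-p}\,\mathbb I\{|X_1(t)-X_2(t)|\le h\}\,\tau(dt).$$

By (B1), $\bar\ell\le C$. Separating the terms with $t=t'$ and using (B1) and (B2),

$$\mathbb E\ell^2\le C\Big\{\frac{h^{-p}}{\mathcal T}+\int_0^1\min(h^{-p},v^{-Hp})\,dv\Big\}=:\Sigma_h^2. \tag{12}$$

The integral is $O(h^{-d})$ if $Hp\ne1$, and $O(\log(e/h))$ if $Hp=1$.

Next, divide $[0,1]$ into $\lceil h^{-1/H}\rceil$ equal *blocks*. At most $\min(\mathcal T,2h^{-1/H})$ of them meet $\mathcal D$. For a block with left endpoint $t$, let $O_i$ be the supremum of $|X_i(t')-X_i(t)|$ over the block.

Suppose that $O_1\ge O_2$. If the two curves visit points within distance $h$ during the block, then $|X_1(t)-X_2(t)|\le h+2O_1$. Given $X_1$, this has probability at most $C(h+O_1)^p$. During the block, $X_1$ visits at most $C(1+O_1/h)^p$ cubes of a grid of side $h$. The case $O_2\ge O_1$ is symmetric.

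Let $S_h$ be the number of pairs (block meeting $\mathcal D$, cube) visited by both curves. Summing over the blocks and using (B3),

$$\kappa(h)+\mathbb ES_h\le Ch^p\min(\mathcal T,h^{-1/H}). \tag{13}$$

#### A.6.2 The range $0\le s\le1$

For $x\in B$ we have $\mathbb P(|X_2(t)-x|\le h)\ge h^p/C_0$. Hence $\mathbb E\int a_1^2\,dL_h\ge\int a^2d\nu$ for every profile. For $s>0$, the rule $L_h$ therefore has cost at most

$$C(h^{2s}+\Sigma_h/n). \tag{14}$$

Take $h^{2s}$ equal to the larger of the two terms in (i). Then (12) and (14) give the upper bound. The lower bound follows from Theorem 3.3, (5) and (13). Apply (5) with $\epsilon$ a small multiple of $(n\sqrt{\mathcal T})^{-4s/(4s+p)}$ and, when $Hp>1$, with $\epsilon$ a small multiple of $n^{-4s/(4s+d)}$.

For (ii) with $Hp>1$, (13) gives $\kappa(0)=0$, and Corollary 3.4 applies.

For (ii) with $Hp<1$, (12) shows that the measures $P\otimes P\otimes L_h$ lie in one compact set $\mathcal L_R$. Let $\pi$ be a weak limit as $h\to0$. Then $\int\min(1,|\mathbf x(t)-\mathbf x'(t)|)\,d\pi=0$, so $\pi$ is carried by collisions. Also $\int a(t,\mathbf x(t))^2d\pi\ge\int a^2d\nu$ for every profile. The corresponding rule has cost at most $R/n$.

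For (iii), Scenario B holds with $p=2$ and $H=1/2$. Taking $h^{2s}=1/n$ in (14) gives the upper bound. For the lower bound, run the Brownian motion $X_1-X_2$ until time $2$. Its expected time in $\{|x|\le h\}$ is at most $Ch^2$. After it first hits that set, its expected time there during the next unit of time is at least $c\int_{h^2}^1h^2v^{-1}dv$, by the strong Markov property. Hence $\kappa(h)\le C/\log(1/h)$. Now (5) applies with $\epsilon=c\sqrt{\log n}/n$, and Theorem 3.3 completes (iii).

#### A.6.3 Higher smoothness and bounded responses

Let $s>0$ be arbitrary and let $1/h$ be an integer.

*Upper bound.* Let $\mathsf P$ be the orthogonal projection in $L^2(B)$ onto the functions that are polynomials of degree less than $s$ on each cube of side $h$. Its kernel, extended by zero, satisfies $|K_h(x,x')|\le Ch^{-p}\,\mathbb I\{|x-x'|\le h\}$.

Run Algorithm 3.1 with the signed rule $K_h(X_1(t),X_2(t))\,\tau(dt)$, taking $\ell$ to be its total variation. The proof of the level is unchanged, and $\mathbb E\ell^2\le C\Sigma_h^2$. With $g_t=g(t,\cdot)$,

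$$\theta=\int\|\mathsf P(g_tf_t)\|_2^2\,\tau(dt),\qquad \mathbb E[Z_{12}\mid X_1,D_1]=\int D_1(t)\,\mathsf P(g_tf_t)(X_1(t))\,\tau(dt).$$

The second variable has second moment at most $C_0\theta$.

Let $\tilde g$ be the piecewise Taylor approximation of $g$ in $x$, so that $|g-\tilde g|\le Ch^s$ on $B$. Since $\mathsf P\tilde g_t=\tilde g_t$, (B1) and Cauchy–Schwarz give

$$\sqrt{C_0\theta}\,\|\tilde g\|_{L^2(\nu)}\ge\int g\tilde g\,d\nu\ge\|\tilde g\|_{L^2(\nu)}\big(\|\tilde g\|_{L^2(\nu)}-Ch^s\big).$$

Thus $\sqrt{C_0\theta}\ge\Delta/2-2Ch^s$. Chebyshev's inequality, as in A.1, gives power $1-\beta$ once $\Delta^2\ge C(h^{2s}+\Sigma_h/n)$. This is the same bound as (14), and the same choice of $h$, rounded, gives the upper bound in (i).

*Lower bound.* Let a cell $Q$ be the product of a block meeting $\mathcal D$ and a cube of side $h$ in $B$. Let $\psi_Q\in[0,1]$ be the product of a space factor and a time factor. The space factor is a fixed smooth bump rescaled to the interior of the cube. The time factor is the indicator of the block if $\mathcal T<\infty$, and a sine arch on the block if $\mathcal T=\infty$. Put

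$$Y_i(t)=\sum_Q\sigma_{iQ}\,\psi_Q(t,X_i(t)),$$

where the $\sigma_{iQ}$ are independent signs, independent of the covariates. Then $|Y_i|\le1$.

Under the null the signs have mean zero. Under the alternative indexed by $e$, the sign $\sigma_{iQ}$ has mean $\epsilon e_Q$, where $\epsilon=c_1h^s$. The regression function $m_e=\epsilon\sum_Qe_Q\psi_Q$ lies in $\mathcal M_s$ if $c_1$ is small. For uniform signs $e$, (B1) gives

$$\int m_e^2\,d\nu\ge c\epsilon^2,\qquad \mathbb E_e\int\mu_e^2\,d\tau\le C\epsilon^2h^p .$$

Hence, for $h$ below a small constant, $\Delta^2(m_e)\ge c\epsilon^2/4$ with probability at least $1-\eta/3$.

Condition on the covariates, and let $N_Q$ be the number of subjects that visit $Q$. The data are a function of the signs of the visited cells. The chi-square divergence between the mixture over $e$ and the null therefore satisfies

$$1+\chi^2\le\prod_Q\frac{(1+\epsilon^2)^{N_Q}+(1-\epsilon^2)^{N_Q}}2\le\exp\Big\{\epsilon^4\sum_Q\binom{N_Q}2\Big\},$$

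where we used $\binom N{2j}\le\binom N2^j/j!$. By (13), the exponent has expectation at most

$$Cn^2h^{4s+p}\min(\mathcal T,h^{-1/H}).$$

This is as small as desired if $h$ is a small multiple of $(n\sqrt{\mathcal T})^{-2/(4s+p)}$ with $\mathcal T<\infty$, or a small multiple of $n^{-2/(4s+d)}$ with $Hp>1$. Markov's inequality then makes the total variation distance at most $\eta/3$. As in A.3.2, it follows that $\rho_n^2\ge ch^{2s}$. Together with $\rho_n^2\ge c/n$, this completes the proof of (i). ∎
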